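\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\boxtimes$\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\R}{{\sf R}}
\newcommand{\D}{{\sf D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\core}{\mathrm{core}}

\title{Deciding De Re and De Dicto Definability\\ in the Egocentric Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Ovchinnikova show that their egocentric modalities for de re and de dicto knowledge cannot be defined through each other. This paper proves that the two languages share only Boolean properties, even if the de dicto language includes the agent-change modality. It also shows that definability of a given formula in either language is decidable and {\sc coNExpTime}-complete, that de dicto definitions have exponential length in the worst case, and that the full logic has a strongly complete axiomatisation. These results concern names that depend only on the world, with no bound on the number of agents. The first of them is also proved for agent-specific names.
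\end{abstract}

\section{Introduction}

In an egocentric logic, as conceived by Prior~\cite{prior}, a formula describes an agent. Grove and Halpern~\cite{gh} combine this idea with possible worlds, so that the statement $w,a\Vdash\phi$ ascribes property $\phi$ to agent $a$ in world $w$. When a name can refer to different agents in different worlds, there are two ways of knowing something about its bearer.

Suppose that an author $a$ receives an anonymous report on her paper. The report convinces her that the referee, whoever that is, is a logician. This is knowledge {\em de dicto}. In the notation of Naumov and Ovchinnikova~\cite{no},
$$w,a\Vdash \D_{\mathit{referee}}\,\text{``is a logician''}.$$
Unknown to her, the referee is a colleague whom she sees cycling to work. She therefore knows, of the person who is in fact the referee, that this person is a cyclist. This is knowledge {\em de re}:
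$$w,a\Vdash \R_{\mathit{referee}}\,\text{``is a cyclist''}.$$
A third modality, $@_n$, passes from the current agent to the bearer of name $n$. The main result of~\cite{no} is that formula $\D_np$ cannot be expressed through $\R$, and that formula $\R_np$ cannot be expressed through $\D$ and $@$.

This result concerns two particular formulae, and other formulae behave differently. For example, $\R_n\R_np$ implies $\D_np$, so modality $\D$ can be removed from $\D_np\wedge\R_n\R_np$. Agents know what they know de dicto, so $@_n\R_n\D_mp$ is equivalent to $@_n\D_mp$. Since the modalities interact, one may ask how large the common part of the two languages is, and exactly which formulae can be expressed in each of them.

We make three contributions. First, we prove that a formula expressible both through $\R$ and through $\D$ and $@$ is equivalent to a formula without modalities (Theorem~\ref{th:disjoint}). Thus, the undefinability found in~\cite{no} holds for {\em every} formula of either language that is not equivalent to a Boolean one. We also find the common part of any two fragments obtained by omitting some of $\R$, $\D$, and $@$ (Theorem~\ref{th:lattice}).

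Second, we characterise the formulae of the full language that are definable through $\D$ and $@$, and those that are definable through $\R$ (Theorems~\ref{th:dicto} and~\ref{th:re}). In both cases we construct the definitions. In the former case they have exponential length, which is unavoidable (Theorem~\ref{th:succinct}). Both definability problems are {\sc coNExpTime}-complete (Theorem~\ref{th:complexity}).

Third, the same tools give a strongly complete axiomatisation (Theorem~\ref{th:complete}), a problem left open in~\cite{no}. All these results are about the basic models of~\cite{no}, in which names depend only on the world and the set of agents is arbitrary. Section~\ref{sec:specific} extends Theorem~\ref{th:disjoint} to agent-specific names.

\section{Syntax and Semantics}\label{sec:syntax}

This section recalls the setting of~\cite{no}. Fix a countably infinite set of propositional variables and a nonempty set $N$ of names. Language $\Phi$ is given by the grammar
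$$\phi:=p\mid\neg\phi\mid\phi\vee\phi\mid @_n\phi\mid\R_n\phi\mid\D_n\phi,$$
where $p$ is a variable and $n\in N$. The remaining Boolean connectives and the constants $\top,\bot$ are abbreviations. The {\em length} $|\phi|$ counts the occurrences of variables, connectives, and modalities. The {\em depth} of $\phi$ is the nesting depth of $\R$ and $\D$ in $\phi$.

\begin{definition}
A {\em model} consists of a set $W$ of worlds, a set $\mathcal A$ of agents, an equivalence relation $\sim_a$ on $W$ for each $a\in\mathcal A$, an extension function $e_w:N\to\mathcal A$ for each $w\in W$, and a set $\pi(p)\subseteq W\times\mathcal A$ for each variable $p$.
\end{definition}

\begin{definition}\label{def:sat}
The relation $w,a\Vdash\phi$ treats Boolean connectives classically, and
\begin{enumerate}
\item $w,a\Vdash p$ iff $(w,a)\in\pi(p)$,
\item $w,a\Vdash @_n\phi$ iff $w,e_w(n)\Vdash\phi$,
\item $w,a\Vdash\R_n\phi$ iff $u,e_w(n)\Vdash\phi$ whenever $w\sim_au$,
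\item $w,a\Vdash\D_n\phi$ iff $u,e_u(n)\Vdash\phi$ whenever $w\sim_au$.
\end{enumerate}
\end{definition}

We write $\phi\equiv\psi$ if the two formulae hold at the same pairs $(w,a)$ in every model.

\begin{definition}
For $L\subseteq\{\R,\D,@\}$, let $\Phi_L$ be the set of formulae that use only modalities from $L$, with any names. A formula is {\em $L$-definable} if it is equivalent to a member of $\Phi_L$.
\end{definition}

We omit braces and write, for example, $\Phi_{\D@}$ and ``$\D@$-definable''.

When studying the satisfiability or definability of a fixed formula $\phi$, we may restrict the vocabulary to the variables and names of $\phi$, keeping one name if $\phi$ has none. Indeed, a model of the smaller vocabulary can be expanded by interpreting all other names as one retained name and all other variables as one retained variable. The corresponding substitution turns any definition of $\phi$ into a definition in the smaller vocabulary.

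\section{De Re/De Dicto Definability in the Literature}

The closest work is~\cite{no}. Besides the two undefinability theorems, it proves the equivalence $\D_n\phi\equiv\R_m@_n\phi$ and shows that, with agent-specific names, $\D$ is no longer definable through $\R$ and $@$. Its undefinability proofs use truth set algebra~\cite{knss}, with a finite model tailored to each formula. Epstein, Naumov, and Tao~\cite{ent} study de re and de dicto versions of knowing who, and Naumov and Pavlova~\cite{np} axiomatise de re and de dicto awareness. Those modalities differ from the ones considered here. Wang, Wei, and Seligman~\cite{wws} axiomatise a non-egocentric logic of nonrigid names that has agent variables and assignment operators.

In first-order modal logic, the elimination of de re formulae is a classical subject~\cite{tichy,fine}. Fine characterises the sentences equivalent to de dicto ones by their insensitivity to how individuals are identified across worlds. The construction in Lemma~\ref{lem:flat} is in the same spirit. Kurucz, Wolter, and Zakharyaschev~\cite{kwz} show that the existence of explicit definitions in one-variable first-order S5 is decidable and 2{\sc ExpTime}-hard. Their problem restricts the predicates of a definition, whereas ours restricts its modalities.

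We adapt three standard methods: unravelling, filtration, and canonical models~\cite{brv}. Our hardness proof is a tiling argument of the kind used for two-dimensional modal logics~\cite{marx}.

\section{Auxiliary Structures}

Models are awkward to modify, because changing one relation $\sim_a$ affects many pairs $(w,a)$. In this section we replace them with structures to which points can be added one at a time.

\begin{definition}
A {\em structure} consists of a set $X$ of points, a set $\Omega$ of worlds, a function $\omega:X\to\Omega$, functions $c_n:\Omega\to X$, sets $S_n(x)\subseteq X$ of successors, and sets $V(x)$ of variables, such that for all $n\in N$, $x\in X$, and $w\in\Omega$,
\begin{enumerate}
\item[\rm(S1)] $\omega(c_n(w))=w$,
\item[\rm(S2)] $c_n(\omega(x))\in S_n(x)$,
\item[\rm(S3)] the set $K(x)=\{\omega(y)\mid y\in S_n(x)\}$ does not depend on $n$,
\item[\rm(S4)] $K(y)=K(c_n(w))$ for each $y\in S_n(c_n(w))$.
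\end{enumerate}
We call $\omega(x)$, $V(x)$, and $K(x)$ the {\em world}, the {\em valuation}, and the {\em range} of $x$. Satisfaction is defined by the Boolean clauses and
\begin{enumerate}
\item $x\Vdash p$ iff $p\in V(x)$,
\item $x\Vdash @_n\phi$ iff $c_n(\omega(x))\Vdash\phi$,
\item $x\Vdash\R_n\phi$ iff $y\Vdash\phi$ for all $y\in S_n(x)$,
\item $x\Vdash\D_n\phi$ iff $c_n(u)\Vdash\phi$ for all $u\in K(x)$.
\end{enumerate}
\end{definition}

Note that $\omega(x)\in K(x)$ and that, as in models, $\D_n\phi$ and $\R_m@_n\phi$ hold at the same points. Disjoint unions of structures are structures and preserve satisfaction.

\begin{lemma}\label{lem:rep}
A set of formulae is satisfiable in a model iff it is satisfiable in a structure.
\end{lemma}
\begin{proof}
$(\Rightarrow)$: Take $X=W\times\mathcal A$, $\Omega=W$, $\omega(w,a)=w$, $c_n(w)=(w,e_w(n))$, and $S_n(w,a)=\{(u,e_w(n))\mid w\sim_au\}$, with the valuation given by $\pi$. The range of $(w,a)$ is the $\sim_a$-class of $w$. Conditions (S1)--(S4) follow, and the two definitions of satisfaction coincide.

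$(\Leftarrow)$: Fix a point $x_0$ and an infinite cardinal $\kappa\ge|X|$. We build a model in stages and call its worlds {\em nodes}. Each node $u$ lies over a world $\bar u\in\Omega$. The agents are $a_0$ and a separate agent $e_u(n)$ for each node $u$ and name $n$. Some pairs $(u,a)$ receive a {\em label} $h(u,a)\in X$ whose world is $\bar u$. Whenever a node $u$ is created, we put $h(u,e_u(n))=c_n(\bar u)$ for all $n$. We begin with one node $w_0$ over $\omega(x_0)$ and put $h(w_0,a_0)=x_0$.

At each stage, we process every labelled pair $(w,a)$ such that $w$ does not yet belong to an $a$-block. Let $x=h(w,a)$. Create an {\em $a$-block} $C$ consisting of its {\em root} $w$ and $\kappa$ new nodes over each world in $K(x)$. If $u\in C$ and $h(u,a)$ is defined and has range $K(x)$, then to {\em spread} $u$ is to label the pairs $(v,e_u(m))$, for $v\in C\setminus\{u\}$ and $m\in N$, so that
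\begin{equation}\label{eq:spread}
\{h(v,e_u(m))\mid v\in C\}=S_m(h(u,a)).
\end{equation}
This is possible. The existing label $c_m(\bar u)$ belongs to the right-hand side by (S2). The worlds of the points on that side form the set $K(x)$ by (S3). Each node of $C$ lies over one of these worlds, and $\kappa$ nodes lie over each of them.

First spread $w$. If $a=e_w(n)$ for some $n$, then this labels all pairs $(u,a)$, where $u\in C$, with members of $S_n(c_n(\bar w))$. These have range $K(x)$ by (S4). In this case, also spread every new node of $C$.

Two blocks share at most one node, since all nodes of a block except its root are new. A pair $(v,e_u(m))$ with $v\ne u$ is labelled only at the creation of a block containing both $u$ and $v$. Hence, no pair is labelled twice. By construction, distinct $a$-blocks are disjoint. After countably many stages, let the classes of $\sim_a$ be the $a$-blocks and the remaining singletons. Let $\pi(p)$ consist of the labelled pairs whose labels satisfy $p$.

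Consider any labelled pair $(u,a)$. Node $u$ belongs to an $a$-block $C$, and we claim that $u$ was spread in $C$. This is clear if $u$ is the root $w$ of $C$. Otherwise, $a\ne a_0$, because $a_0$ is labelled only at $w_0$. Thus, $a=e_t(n)$ for a node $t$ created before $C$. The label of $(u,a)$ comes from a block containing both $t$ and $u$. The only block that contains $u$ and an older node is $C$. Therefore $t=w$, and all nodes of $C$ were spread.

So, equation~\eqref{eq:spread} holds for every labelled pair $(u,a)$, with $C$ the $\sim_a$-class of $u$. Together with $h(u,e_u(n))=c_n(\bar u)$, it implies by induction on $\phi\in\Phi_{\R@}$ that $u,a\Vdash\phi$ iff $h(u,a)\Vdash\phi$. This extends to $\Phi$ because $\D_n$ acts as $\R_n@_n$ on both sides. In particular, $(w_0,a_0)$ and $x_0$ satisfy the same formulae.
\end{proof}

By Lemma~\ref{lem:rep}, equivalence over models is the same as equivalence over structures. Call two points {\em $L$-equivalent} if they satisfy the same members of $\Phi_L$. Every formula is a Boolean combination of its {\em components}: the variables and the formulae beginning with a modality that occur in it outside the scope of all modalities. Inspecting the components gives the next lemma.

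\begin{lemma}\label{lem:inv}
Let $x$ and $y$ be points of one structure with $V(x)=V(y)$.
\begin{enumerate}
\item If, for each $n$, every member of $S_n(x)$ is $\R$-equivalent to a member of $S_n(y)$ and vice versa, then $x$ and $y$ are $\R$-equivalent.
\item The points are $@$-equivalent if they have the same world, $\D$-equivalent if they have the same range, and $\D@$-equivalent if they share both.
\end{enumerate}
\end{lemma}

A {\em fan} is a function $f:N\to X$ whose values all have the same world. For example, each world $w$ has the fan $c(w):n\mapsto c_n(w)$. A fan is {\em at} $x$ if $f(n)\in S_n(x)$ for all $n$. By (S3), each member of $S_n(x)$ is the $n$-th entry of a fan at $x$.

Let $w$ be a world, $v$ a set of variables, and $A$ a set of fans containing $c(w)$. We can extend the structure with a new point
$$\langle w,v,A\rangle$$
that has world $w$, valuation $v$, and $n$-successors $\{f(n)\mid f\in A\}$. The new point satisfies (S2) and (S3). It is neither a value of any $c_n$ nor a successor of an old point. Hence, (S4) still holds and the old points satisfy the same formulae as before.

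Our last tool produces small structures. Suppose that the vocabulary is finite, and let $\Sigma$ be a finite nonempty set of formulae. A formula is {\em plain} if it is a Boolean combination of formulae $\sigma$ and $@_n\sigma$ with $\sigma\in\Sigma$. It has {\em plain scopes} if the scope of each modality in it is plain.

\begin{lemma}\label{lem:small}
For each structure $G$, there are a structure $G'$ with $2^{O(|\Sigma||N|)}$ points and a map $g$ from the points of $G$ to those of $G'$ such that
\begin{enumerate}
\item points with a common world are mapped to points with a common world,
\item $x$ and $g(x)$ agree on each plain formula with plain scopes.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the {\em colour} of a point be the set of plain formulae true at it. There are at most $2^{|\Sigma|(|N|+1)}$ colours. Let the colour of a world $w$ be the tuple of the colours of the points $c_n(w)$. The colour of $x$ determines that of $\omega(x)$, because $@_n$ commutes with Boolean connectives and $@_n@_m\sigma\equiv@_m\sigma$. Choose one point and one world of each colour occurring in $G$. Let $g(x)$ and $r(w)$ be the chosen representatives of $x$ and $w$. For each chosen $w$ and each $n$, let $Y_{w,n}\subseteq S_n(c_n(w))$ contain one point of each colour occurring in $S_n(c_n(w))$.

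The worlds of $G'$ are the chosen worlds. Its points are the chosen points $x$, the pairs $(w,n)$ with $w$ chosen, and the triples $(w,n,y)$ with $y\in Y_{w,n}$. Put $h(x)=x$, $h(w,n)=c_n(w)$, and $h(w,n,y)=y$. Define
$$\omega'(z)=r(\omega(h(z))),\qquad V'(z)=V(h(z)),\qquad c'_n(w)=(w,n),$$
$$S'_m(z)=\{(\omega'(z),m)\}\cup\{g(y)\mid y\in S_m(h(z))\},$$
with the exception that $S'_n(w,n)=\{(w,n)\}\cup\{(w,n,y)\mid y\in Y_{w,n}\}$.

In both cases, the same colours occur in $h[S'_m(z)]$ as in $S_m(h(z))$. Hence, the worlds of the points in $S'_m(z)$ form the set $r[K(h(z))]$. This gives (S3), and reduces (S4) for $G'$ to (S4) for $G$. Conditions (S1) and (S2) hold by definition.

By induction, $z$ and $h(z)$ agree on each formula with plain scopes. The case of $\R_m$ uses the coincidence of colours just noted. The cases of $@_m$ and $\D_m$ use the equality $K'(z)=r[K(h(z))]$ and the fact that $c_m(u)$ and $c_m(r(u))$ have the same colour. Item~2 follows because $h(g(x))$ has the colour of $x$. Item~1 holds because $\omega'(g(x))=r(\omega(x))$.
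\end{proof}

\section{Technical Results}

\subsection{Definability in both languages}

Let $\phi^\circ$ be the result of erasing all modalities from $\phi$.

\begin{lemma}\label{lem:boolean}
If the truth value of $\phi$ at a point depends only on the valuation of that point, then $\phi\equiv\phi^\circ$.
\end{lemma}
\begin{proof}
Every valuation occurs in a one-point structure, where modalities have no effect.
\end{proof}

\begin{lemma}\label{lem:zigzag}
If $\phi$ is both $\R$-definable and $\D@$-definable, then any two points with the same valuation agree on $\phi$.
\end{lemma}
\begin{proof}
Let $x$ and $x'$ have valuation $v$. By taking a disjoint union, assume that they belong to one structure. For each world $u\in\Omega$, add the point
$$y_u=\langle u,v,\{c(t)\mid t\in\Omega\}\rangle.$$
These points have the same successors, so they are pairwise $\R$-equivalent. Let $f_u$ be the constant fan with value $y_u$, and let $w=\omega(x)$. Add two more points:
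\begin{align*}
z&=\langle w,v,\{c(w)\}\cup\{f_u\mid u\in K(x)\}\rangle,\\
z'&=\langle w,v,\{c(w)\}\cup\{f_u\mid u\in\Omega\}\rangle.
\end{align*}
We apply Lemma~\ref{lem:inv} three times. Points $x$ and $z$ have world $w$ and range $K(x)$, so they are $\D@$-equivalent. Points $z$ and $z'$ are $\R$-equivalent, because $K(x)$ is nonempty and all points $y_u$ are $\R$-equivalent. Points $z'$ and $y_w$ have world $w$ and range $\Omega$, so they are $\D@$-equivalent.

Thus, $x$ agrees with $y_{\omega(x)}$ on $\phi$. Likewise, $x'$ agrees with $y_{\omega(x')}$. Finally, $y_{\omega(x)}$ and $y_{\omega(x')}$ agree on $\phi$ because they are $\R$-equivalent.
\end{proof}

Together, these lemmas give our first result.

\begin{theorem}[disjointness]\label{th:disjoint}
A formula $\phi$ is both $\R$-definable and $\D@$-definable iff $\phi\equiv\phi^\circ$.
\end{theorem}

Theorems~2 and~3 of~\cite{no} are the cases $\phi=\D_np$ and $\phi=\R_np$, since neither of these formulae is equivalent to $p$.

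\subsection{Definability through $\D$ and $@$}

We assign to each formula $\psi$ a formula $\psi^*\in\Phi_{\D@}$ and, for each name $n$, a formula $\psi^n\in\Phi_{\D@}$. The latter is meant to be evaluated at the bearer of $n$. All these translations fix variables and commute with $\neg$ and $\vee$. Further,
\begin{gather*}
(@_m\chi)^*=(@_m\chi)^n=@_m\chi^m,\\
(\D_m\chi)^*=(\D_m\chi)^n=(\R_m\chi)^*=\D_m\chi^m,\\
(\R_m\chi)^n=\D_m\chi^m\quad\text{if }m\ne n.
\end{gather*}
For the remaining case, let $\kappa_1,\dots,\kappa_r$ be the components of $\psi$ that begin with $\R$ or $\D$. For $I\subseteq\{1,\dots,r\}$, obtain $\psi_I$ from $\psi$ by replacing component $\kappa_i$ with $\top$ if $i\in I$ and with $\bot$ otherwise. Put
\begin{equation}\label{eq:self}
(\R_n\psi)^n=\psi^n\wedge\bigwedge_I\Big(\bigwedge_{i\in I}\kappa_i^*\wedge\bigwedge_{i\notin I}\neg\kappa_i^*\;\to\;\D_n(\psi_I)^*\Big).
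\end{equation}
Note that $(\psi_I)^*$ is a Boolean combination of variables and formulae $@_m\chi^m$, where $\chi$ is a subformula of $\psi$.

\begin{lemma}\label{lem:flat}
Each point $x$ of a structure $G$ is $\D@$-equivalent to a point, of some structure, that satisfies $\psi\leftrightarrow\psi^*$ for all $\psi\in\Phi$.
\end{lemma}
\begin{proof}
Define $G^*$ to have the worlds of $G$ and the following three kinds of points.
\begin{center}
\begin{tabular}{l|lll}
point & world & valuation & range\\\hline
$x\in X$ & $\omega(x)$ & $V(x)$ & $K(x)$\\
$(w,n)$ & $w$ & $V(c_n(w))$ & $K(c_n(w))$\\
$(w,n,u)$, where $u\in K(c_n(w))$ & $u$ & $V(c_n(u))$ & $K(c_n(w))$
\end{tabular}
\end{center}
Put $c^*_n(w)=(w,n)$. The $m$-successors of a point are the pairs $(u,m)$ with $u$ in its listed range. The exception is that the $n$-successors of $(w,n)$ are $(w,n)$ itself and all triples $(w,n,u)$. Conditions (S1)--(S4) can be read off the table. By simultaneous induction on formulae in $\Phi_{\D@}$, points $x$ and $c_n(w)$ of $G$ are $\D@$-equivalent to points $x$ and $(w,n)$ of $G^*$, respectively.

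We show by induction on $\psi$ that, in $G^*$, formula $\psi\leftrightarrow\psi^*$ holds at the points of the first and third kinds, and $\psi\leftrightarrow\psi^n$ holds at each $(w,n)$. Apart from the exception, $\R_m$ and $\D_m$ quantify over the same points. So only the case of $\R_n\psi$ at $(w,n)$ needs an argument.

The first conjunct of~\eqref{eq:self} says that $\psi$ holds at $(w,n)$. Let $I=\{i\mid(w,n)\Vdash\kappa_i^*\}$. Each $\kappa_i^*$ begins with $\D$, so it has the same value at $(w,n,u)$ as at $(w,n)$. By the induction hypothesis, $(w,n,u)\Vdash\psi$ iff $(w,n,u)\Vdash(\psi_I)^*$. The latter is equivalent to $(u,n)\Vdash(\psi_I)^*$, since these two points share their world and valuation. Hence, $\psi$ holds at all triples $(w,n,u)$ iff $(w,n)\Vdash\D_n(\psi_I)^*$. This is what the second conjunct of~\eqref{eq:self} says.
\end{proof}

\begin{theorem}[de dicto definability]\label{th:dicto}
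A formula $\phi$ is $\D@$-definable iff $\phi\equiv\phi^*$. Formula $\phi^*$ has length $2^{O(|\phi|)}$, and it contains $@$ only if $\phi$ does.
\end{theorem}
\begin{proof}
Let $\phi$ be $\D@$-definable. Given a point $x$, take a point $x'$ as in Lemma~\ref{lem:flat}. Then $x\Vdash\phi$ iff $x'\Vdash\phi$ iff $x'\Vdash\phi^*$ iff $x\Vdash\phi^*$. The converse and the claim about $@$ are immediate.

Let $\lambda(\psi)$ be the largest length of a translation of $\psi$. Each implication in~\eqref{eq:self} has length $O(|\psi^*|)$. Hence, $\lambda(\R_n\psi)\le C2^r\lambda(\psi)$ for a constant $C$. The other clauses are additive. Each occurrence of a modality in $\phi$ contributes to the number $r$ of at most one occurrence of $\R$. Therefore, $\lambda(\phi)=2^{O(|\phi|)}$.
\end{proof}

The exponential bound is tight, even if repeated subformulae are counted once.

\begin{theorem}[succinctness]\label{th:succinct}
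For each $k\ge1$, the formula
$$\zeta_k=@_n\neg\R_n\neg\bigwedge_{i=1}^k(@_np_i\leftrightarrow\D_nq_i)$$
has length $O(k)$ and is $\D@$-definable, but each equivalent formula in $\Phi_{\D@}$ has at least $2^k-1$ distinct subformulae.
\end{theorem}
\begin{proof}
Let $I$ and $J$ range over the subsets of $\{1,\dots,k\}$. By (S4), $\zeta_k$ is equivalent to
$$@_n\bigvee_I\Big(\bigwedge_{i\in I}\D_nq_i\wedge\bigwedge_{i\notin I}\neg\D_nq_i\wedge\neg\D_n\neg\Big(\bigwedge_{i\in I}p_i\wedge\bigwedge_{i\notin I}\neg p_i\Big)\Big).$$

For the lower bound, take agents $a,b$ and worlds $w$, $u_J$, $v_J$ for all $J$. Every name refers to $a$ in $w$ and to $b$ elsewhere. Relation $\sim_b$ is the identity. For both agents, $p_i$ is true exactly in the worlds $u_J$ with $i\in J$, and $q_i$ is false exactly in the worlds $v_J$ with $i\notin J$. For nonempty $I$, let $M_I$ be the model in which the only nontrivial class of $\sim_a$ is $\{w,v_I\}\cup\{u_J\mid J\ne I\}$. Obtain $M'_I$ by adding $u_I$ to this class. In both models, $\D_nq_i$ holds of $a$ within this class iff $i\in I$. Thus, $\zeta_k$ is false at $(w,a)$ in $M_I$ and true there in $M'_I$.

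Let $\theta\in\Phi_{\D@}$ be equivalent to $\zeta_k$. From a pair $(t,b)$ with $t\neq w$, modalities $\D$ and $@$ lead only to that pair. Hence, the value of a subformula of $\theta$ at such a pair is the same in all our models. Take a shortest subformula of $\theta$ whose values at $(w,a)$ in $M_I$ and $M'_I$ differ. Since $@$ leads from $(w,a)$ to itself, this subformula has the form $\D_m\chi_I$, and $\chi_I$ has the same value at $(w,a)$ in both models. Then $\chi_I$ must be false at $(u_I,b)$ and true at $(u_J,b)$ for all $J\ne I$. Therefore, the formulae $\chi_I$ are pairwise distinct.
\end{proof}

We can now intersect any two fragments. We leave out $\{\R,@\}$, since it has the same expressive power as $\{\R,\D,@\}$.

\begin{theorem}\label{th:lattice}
Let $L,L'\subseteq\{\R,\D,@\}$ both differ from $\{\R,@\}$. Every formula that is $L$-definable and $L'$-definable is $(L\cap L')$-definable.
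\end{theorem}
\begin{proof}
There are six incomparable pairs. Three of them consist of $\{\R\}$ and a subset of $\{\D,@\}$, and are covered by Theorem~\ref{th:disjoint}. For $\{\R,\D\}$ and $\{\D,@\}$, apply Theorem~\ref{th:dicto} to a definition without $@$. For $\{\D\}$ and $\{@\}$, use the points from the proof of Lemma~\ref{lem:zigzag}: each point $x$ of valuation $v$ is $@$-equivalent to $y_{\omega(x)}$, and all points $y_u$ are $\D$-equivalent. Hence, Lemma~\ref{lem:boolean} applies. The case of $\{\R,\D\}$ and $\{@\}$ follows from the previous two.
\end{proof}

\subsection{Definability through $\R$}\label{sec:re}

Fix a formula $\phi$ of depth $d$ and restrict the vocabulary to that of $\phi$. After replacing each $\D_n$ with $\R_n@_n$, we may assume that $\phi\in\Phi_{\R@}$. We will isolate the information about the subformulae of $\phi$ that can be expressed through $\R$.

Let $\Sigma$ be the set of subformulae of $\phi$. Let $B_j\subseteq\Sigma$ consist of the variables and the subformulae $\R_n\chi$ of depth at most $j$. The {\em type} of a point $x$ is $\tp(x)=\{\sigma\in\Sigma\mid x\Vdash\sigma\}$, and its {\em $j$-profile} is $\pr_j(x)=\tp(x)\cap B_j$. By inspecting components, we see that
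\begin{itemize}
\item[$(\dagger)$] points with the same world and the same $j$-profile agree on all members of $\Sigma$ of depth at most $j$.
\end{itemize}
The type of a fan $f$ is the function $n\mapsto\tp(f(n))$. A fan type $t$ {\em obeys} a formula $\R_n\chi\in\Sigma$ if $\chi\in t(n)$, and {\em violates} it otherwise. It obeys a set $s\subseteq B_j$ if it obeys all formulae $\R_n\chi$ in $s$. Terms defined for fan types will also be applied to fans.

\begin{definition}\label{def:core}
Let $\T$ be a set of fan types. For $s\subseteq\Sigma$, define $\core_j(s)\subseteq B_j$ by recursion on $j$. Put $\core_0(s)=s\cap B_0$ and call every subset of $B_0$ {\em $0$-stable}. For $s\subseteq B_{j+1}$,
\begin{enumerate}
\item a type $t\in\T$ is {\em $s$-like} if, for each $n$, there is $t'\in\T$ that obeys $s$ and has $\core_j(t'(n))=\core_j(t(n))$,
\item $F_j(s)$ is obtained from $s$ by deleting each formula violated by an $s$-like type,
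\item $s$ is {\em $(j+1)$-stable} if $F_j(s)=s$.
\end{enumerate}
For $s\subseteq\Sigma$, let $\core_{j+1}(s)$ be the result of applying $F_j$ to $s\cap B_{j+1}$ until nothing changes. We write $\core_j(x)$ for $\core_j(\tp(x))$.
\end{definition}

If $s\subseteq s'$, then every $s'$-like type is $s$-like. Hence, $F_j$ is monotone. It follows that $\core_j(x)$ is the largest $j$-stable subset of $\pr_j(x)$.

\begin{lemma}\label{lem:delta}
For each $j$-stable set $s$, there is a formula $\delta_{j,s}\in\Phi_\R$ of depth at most $j$ and length $2^{O((j+1)|\phi|)}$ with the following property. In every structure whose fan types all belong to $\T$, we have $x\Vdash\delta_{j,s}$ iff $\core_j(x)=s$.
\end{lemma}
\begin{proof}
We use induction on $j$. It suffices to find formulae $\gamma_{j,s}\in\Phi_\R$ that express $s\subseteq\pr_j(x)$ for the $j$-stable sets $s$. Then we can take
$$\delta_{j,s}=\gamma_{j,s}\wedge\bigwedge\{\neg\gamma_{j,s'}\mid s'\text{ is $j$-stable and }s'\not\subseteq s\}.$$
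Put $\gamma_{0,s}=\bigwedge s$ and
$$\gamma_{j+1,s}=\bigwedge(s\cap B_0)\wedge\bigwedge_{n\in N}\R_n\bigvee\{\delta_{j,\core_j(t(n))}\mid t\in\T\text{ obeys }s\}.$$
If $s\subseteq\pr_{j+1}(x)$, then each member of $S_n(x)$ is the $n$-th entry of a fan at $x$, and this fan obeys $s$. Thus, $x\Vdash\gamma_{j+1,s}$. Conversely, if $x\Vdash\gamma_{j+1,s}$, then each fan at $x$ is $s$-like. Since $s$ is stable, each such fan obeys $s$. Thus, $s\subseteq\pr_{j+1}(x)$.

Every conjunction and disjunction above has at most $2^{|\phi|}$ members. Hence, each level multiplies the length by $2^{O(|\phi|)}$.
\end{proof}

Next, we show that an $\R$-definable formula $\phi$ depends on nothing but the core. For a finite structure $G$, put $G_0=G$. Obtain $G_{i+1}$ from $G_i$ by adding all points $\langle w,v,A\rangle$, where $A$ is a set of fans of $G_i$ containing $c(w)$. Let $\widehat G$ be the union of these structures, and let $\T_G$ be the set of its fan types. Each point of $\widehat G$ has finitely many successors.

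Two points of $\widehat G$ are joined by a {\em $j$-step} if they have the same world and either are $\R$-equivalent or have the same $j$-profile. Write $x\approx_jy$ if they are joined by a finite sequence of $j$-steps. When $\T=\T_G$, Lemma~\ref{lem:delta} shows that $j$-steps preserve $\core_j$.

\begin{lemma}\label{lem:chain}
Let $\T=\T_G$. For each $j$ and all points $x,x'$ of $\widehat G$,
\begin{enumerate}
\item there is $y\approx_jx$ with $\pr_j(y)=\core_j(x)$,
\item if $\core_j(x)=\core_j(x')$, then there are $\R$-equivalent points $y\approx_jx$ and $y'\approx_jx'$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first derive item~2 from item~1 for the same $j$. By item~1, we may assume that $\pr_j(x)=\pr_j(x')$. In particular, the points have a common valuation $v$. Let $A$ consist of the fans at $x$ and the fans at $x'$. Put $y=\langle\omega(x),v,A\rangle$ and $y'=\langle\omega(x'),v,A\rangle$. These points are $\R$-equivalent. A formula $\R_n\chi$ holds at them iff it holds at both $x$ and $x'$. So all four points have the same $j$-profile, as required.

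Item~1 is trivial for $j=0$. Assuming item~2 for $j$, we prove item~1 for $j+1$. Let $s=\pr_{j+1}(x)$. It suffices to find $y\approx_{j+1}x$ with $\pr_{j+1}(y)=F_j(s)$, because the argument can then be repeated.

Write $\langle A\rangle$ for $\langle\omega(x),V(x),A\rangle$. Passing from $\langle A\rangle$ to $\langle A\cup\{f\}\rangle$ is a $(j+1)$-step in each of the following cases, by Lemma~\ref{lem:inv} and by $(\dagger)$, respectively:
\begin{enumerate}
\item[(a)] for each $n$, there is $g\in A$ such that $f(n)$ and $g(n)$ are $\R$-equivalent;
\item[(b)] some $g\in A$ has the same world as $f$, and $\pr_j(f(n))=\pr_j(g(n))$ for all $n$.
\end{enumerate}
If $f$ is obtained from a member of $A$ by moving one entry along a $j$-step, then (a) or (b) applies. By repeating this, we obtain a third rule:
\begin{enumerate}
\item[(c)] if $g\in A$ and $f(n)\approx_jg(n)$ for all $n$, then $f$ can be added by finitely many $(j+1)$-steps, and every fan added on the way has, entry by entry, the same $j$-cores as $g$.
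\end{enumerate}

For each $\rho\in s\setminus F_j(s)$, choose in $\widehat G$ an $s$-like fan $f_\rho$ that violates $\rho$. For each $n$, choose a fan $g_{\rho,n}$ that obeys $s$ and has $\core_j(g_{\rho,n}(n))=\core_j(f_\rho(n))$. Let $A$ consist of the fans at $x$ and all fans $g_{\rho,n}$. Then $\langle A\rangle$ has $(j+1)$-profile $s$, so it is joined to $x$ by a $(j+1)$-step.

We enlarge $A$ for each $\rho$ in turn. By item~2 for $j$, for each $n$ there are $\R$-equivalent points $z_n\approx_jg_{\rho,n}(n)$ and $z'_n\approx_jf_\rho(n)$. Using (c), add for each $n$ the fan obtained from $g_{\rho,n}$ by changing its $n$-th entry to $z_n$. All points $z'_n$ have the world of $f_\rho$, so $n\mapsto z'_n$ is a fan. Add it using (a). Then add $f_\rho$ using (c).

Let $A'$ be the final set. Every fan that obeys $s$ is $s$-like, and being $s$-like depends only on the $j$-cores of the entries. Hence, all members of $A'$ are $s$-like, and so they obey $F_j(s)$. Each formula $\R_n\chi\in B_{j+1}\setminus s$ is violated by a fan at $x$, and each $\rho\in s\setminus F_j(s)$ is violated by $f_\rho$. These fans belong to $A'$. Therefore, $\pr_{j+1}(\langle A'\rangle)=F_j(s)$.
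\end{proof}

Fix a name $n$. Call $\T$ {\em ambiguous} if there are $t,t'\in\T$ such that $\core_d(t(n))=\core_d(t'(n))$, $\phi\in t(n)$, and $\phi\notin t'(n)$. Here the cores are computed from $\T$. Let $\T_\phi$ be the set of the types of all fans in all structures.

\begin{lemma}\label{lem:ambiguous}
If $\T_G$ is ambiguous for a finite structure $G$, then $\phi$ is not $\R$-definable.
\end{lemma}
\begin{proof}
Structure $\widehat G$ has two points with the same $d$-core that disagree on $\phi$. If $\phi$ were $\R$-definable, then, in view of $(\dagger)$, its value would be preserved by $d$-steps and by $\R$-equivalence. This contradicts item~2 of Lemma~\ref{lem:chain}.
\end{proof}

\begin{lemma}\label{lem:universal}
There is a structure $G$ with $2^{O(|\phi|^2)}$ points such that $\T_G=\T_\phi$.
\end{lemma}
\begin{proof}
Take a disjoint union of structures in which all members of $\T_\phi$ occur, and apply Lemma~\ref{lem:small} with the set $\Sigma$. Each subformula of $\phi$ is plain and has plain scopes. Hence, the map $g$ sends each fan to a fan of the same type.
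\end{proof}

\begin{theorem}[de re definability]\label{th:re}
A formula $\phi$ is $\R$-definable iff $\T_\phi$ is not ambiguous. In that case, $\phi$ has a definition in $\Phi_\R$ of length $2^{O(|\phi|^2)}$ whose depth does not exceed that of $\phi$.
\end{theorem}
\begin{proof}
If $\T_\phi$ is ambiguous, apply Lemmas~\ref{lem:universal} and~\ref{lem:ambiguous}. Otherwise, take $\T=\T_\phi$, so that Lemma~\ref{lem:delta} applies to every structure. Each point is the $n$-th entry of a constant fan. Therefore,
$$\phi\equiv\bigvee\{\delta_{d,\core_d(t(n))}\mid t\in\T_\phi,\ \phi\in t(n)\}.$$
The bounds follow from Lemma~\ref{lem:delta}.
\end{proof}

\subsection{Complexity of definability}

\begin{lemma}\label{lem:upper}
Satisfiability is in {\sc NExpTime}. Both $\D@$-definability and $\R$-definability are in {\sc coNExpTime}.
\end{lemma}
\begin{proof}
Restrict the vocabulary to that of the input $\phi$. For satisfiability, apply Lemma~\ref{lem:small} to the set of subformulae of $\phi$ and guess a structure of exponential size.

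For $\D@$-definability, let $\Sigma$ consist of $\phi^*$ and the formulae $\psi$ and $\psi^m$, where $\psi$ is a subformula of $\phi$ and $m\in N$. This set has $O(|\phi|^2)$ members. The scope of each modality in $\phi^*$ has the form $\psi^m$ or $(\psi_I)^*$. Hence, both $\phi$ and $\phi^*$ are plain and have plain scopes. By Theorem~\ref{th:dicto} and Lemma~\ref{lem:small}, formula $\phi$ is undefinable iff it disagrees with $\phi^*$ in a structure of size $2^{O(|\phi|^3)}$. Such a structure can be guessed and checked in exponential time.

For $\R$-definability, guess a structure $G$ within the bound of Lemma~\ref{lem:universal} and test whether $\T_G$ is ambiguous. By Lemmas~\ref{lem:ambiguous} and~\ref{lem:universal} and Theorem~\ref{th:re}, some guess succeeds iff $\phi$ is undefinable. Given $\T_G$, Definition~\ref{def:core} yields all cores in exponential time. It remains to compute $\T_G$.

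Let $Q_i$ be the set of pairs $(\omega(x),\tp(x))$ with $x$ in $G_i$. The fan types of $G_i$ are the tuples of types paired in $Q_i$ with a common world. The type of $\langle w,v,A\rangle$ is determined by $w$, $v$, and the types of the fans in $A$. It does not change if we keep in $A$ only $c(w)$ and one violating fan for each violated subformula. So, to compute $Q_{i+1}$ from $Q_i$, it suffices to inspect the sets of at most $|\phi|+1$ fan types. This takes exponential time. The increasing sequence $Q_0,Q_1,\dots$ is constant from its first repetition on, which occurs within $|\Omega|\cdot2^{|\phi|}$ rounds. Its limit determines $\T_G$.
\end{proof}

For the lower bound, we use the following {\sc NExpTime}-hard problem~\cite[Section~6.1]{bgg}. The input is a finite set $T$ of tiles, relations $H_1,H_2\subseteq T^2$, and a word $t_0\dots t_{k-1}$ over $T$. The question is whether there is a function $\tau:(\mathbb Z/2^k\mathbb Z)^2\to T$ such that $\tau(i,0)=t_i$ for $i<k$ and, for all $i$ and $j$,
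$$(\tau(i,j),\tau(i+1,j))\in H_1\quad\text{and}\quad(\tau(i,j),\tau(i,j+1))\in H_2.$$

\begin{lemma}\label{lem:hard}
Satisfiability is {\sc NExpTime}-hard, even with one name.
\end{lemma}
\begin{proof}
We omit the name from the notation. Encode a position together with a tile by $2k+|T|$ bits, and take two lists $\vec p,\vec q$ of that many variables. There are Boolean formulae $\mathit{next}_1(\vec q,\vec p)$ and $\mathit{next}_2(\vec q,\vec p)$ of polynomial length saying that the position of $\vec p$ is obtained from that of $\vec q$ by adding~$1$ to the first or the second coordinate, respectively. There is also such a formula $\mathit{ok}(\vec q,\vec p)$ saying that both lists are codes, that both respect the initial word, that their tiles are equal if their positions are equal, and that their tiles are related by $H_l$ if $\mathit{next}_l(\vec q,\vec p)$ holds. Consider the formula
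\begin{multline*}
@\R\Big(\bigwedge_i\big((@p_i\to\R q_i)\wedge(\neg@p_i\to\R\neg q_i)\big)\\
\wedge\R\,\mathit{ok}(\vec q,@\vec p)\wedge\bigwedge_{l=1,2}\neg\R\neg\,\mathit{next}_l(\vec q,@\vec p)\Big).
\end{multline*}

Suppose that it holds at a point with world $w$. Let $x$ be the named point of $w$, and let the code of a world be the value of $@\vec p$ in it. For $u\in K(x)$, choose a successor $y$ of $x$ with world $u$. At all successors of $y$, the value of $\vec q$ is the code of $u$. Also, $K(y)=K(x)$ by (S4). Hence, the codes of any two worlds in $K(x)$ satisfy $\mathit{ok}$, and the nonempty set of positions coded in $K(x)$ is closed under both increments. Therefore, these codes describe a tiling.

Conversely, given a tiling, take the positions as both the worlds and the agents. Let every relation $\sim_a$ be universal, and let the name refer to agent $u$ in world $u$. At $(u,a)$, let $\vec p$ encode position $u$ with its tile, and let $\vec q$ encode position $a$ with its tile. The formula holds throughout this model.
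\end{proof}

\begin{lemma}\label{lem:reduce}
If $\theta$ is satisfiable and does not contain $q$, then $\theta\wedge\R_nq$ is not $\D@$-definable and $\theta\wedge@_nq$ is not $\R$-definable.
\end{lemma}
\begin{proof}
Let $x\Vdash\theta$, let $w=\omega(x)$, and let $A$ be the set of fans at $x$.

For the first claim, make $q$ true everywhere. Add a point $z$ that has the world, successors, and valuation of $c_n(w)$, except that $q$ is false at $z$. Let $f$ be the fan $c(w)$ with its $n$-th entry changed to $z$. Add $x'=\langle w,V(x),A\cup\{f\}\rangle$. Points $x$ and $x'$ are $\D@$-equivalent by Lemma~\ref{lem:inv}, but only $x$ satisfies $\theta\wedge\R_nq$.

For the second claim, take two disjoint copies of the structure. Make $q$ true throughout the first and false throughout the second. Let $A'$ be the union of the two copies of $A$. For the copies $w_1,w_2$ of $w$, add the points $x_i=\langle w_i,V(x),A'\rangle$. They are $\R$-equivalent. Both agree with $x$ on all components of $\theta$, so both satisfy $\theta$. Only $x_1$ satisfies $@_nq$.
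\end{proof}

If $\theta$ is unsatisfiable, then both formulae in Lemma~\ref{lem:reduce} are equivalent to $\bot$. Thus, unsatisfiability reduces to each definability problem. Lemmas~\ref{lem:upper} and~\ref{lem:hard} now give the following result.

\begin{theorem}[complexity]\label{th:complexity}
For formulae in $\Phi$, both $\R$-definability and $\D@$-definability are {\sc coNExpTime}-complete, and satisfiability is {\sc NExpTime}-complete. The lower bounds hold with a single name.
\end{theorem}

By Theorem~\ref{th:dicto}, for formulae without $@$, the test for $\D@$-definability also decides definability through $\D$ alone.

\subsection{Axiomatisation}

Conditions (S1)--(S4) translate into axioms. Take the propositional tautologies and the following schemata, where $\Box$ is any modality $@_n$ or $\R_n$:
\begin{enumerate}
\item $\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$,
\item $@_n\neg\phi\leftrightarrow\neg@_n\phi$,
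\item $@_m@_n\phi\leftrightarrow@_n\phi$,
\item $\R_n\phi\to@_n\phi$,
\item $\D_n\phi\leftrightarrow\R_m@_n\phi$,
\item $@_n(\D_m\phi\to\R_n\D_m\phi)$ and $@_n(\neg\D_m\phi\to\R_n\neg\D_m\phi)$.
\end{enumerate}
The rules are modus ponens and necessitation, which infers $\Box\phi$ from a theorem $\phi$. Schema~5 is Theorem~1 of~\cite{no}.

\begin{theorem}[strong completeness]\label{th:complete}
A set of formulae is consistent in this system iff it is satisfiable in a model.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rep}, we may use structures. Schemata~1 and~2 are clearly valid, and the rules preserve validity. Schemata 3--6 follow from (S1)--(S4), respectively. This proves soundness.

For completeness, let $X$ be the set of maximal consistent sets, and let $V(x)$ be the set of variables in $x$. Let $\omega(x)$ consist of the members of $x$ that begin with $@$, and let $\Omega=\omega[X]$. Define
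$$c_n(w)=\{\phi\mid@_n\phi\in w\},\qquad S_n(x)=\{y\in X\mid\phi\in y\text{ whenever }\R_n\phi\in x\}.$$
Schemata~1 and~2 give $c_n(w)\in X$. Schemata~3 and~4 give (S1) and (S2). For (S3), we show that $\omega[S_n(x)]$ equals
$$K(x)=\{u\in\Omega\mid@_m\phi\in u\text{ whenever }\D_m\phi\in x\}.$$
One inclusion follows from schema~5. For the other, let $u\in K(x)$ and suppose that $u\cup\{\phi\mid\R_n\phi\in x\}$ is inconsistent. Then $\R_n\neg\gamma\in x$ for a conjunction $\gamma$ of members of $u$. Schemata 1--3 yield $\neg\gamma\leftrightarrow@_n\neg\gamma$. Hence, $\D_n\neg\gamma\in x$ by schema~5, and so $@_n\neg\gamma\in u$. A maximal consistent set with world $u$ then contains both $\gamma$ and $\neg\gamma$, which is impossible. Thus, some $y\in S_n(x)$ includes $u$, and $\omega(y)=u$ by schema~2.

By schema~6, each member of $S_n(c_n(w))$ contains the same formulae $\D_m\phi$ as $c_n(w)$. This gives (S4).

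Finally, $x\Vdash\phi$ iff $\phi\in x$, by induction on $\phi$. The case of $@_n$ holds by the definition of $c_n$. As in any normal modal logic, $\R_n\chi\in x$ iff $\chi$ belongs to all members of $S_n(x)$, which settles the case of $\R_n$. By the same fact and schema~5, $\D_n\psi\in x$ iff $@_n\psi$ belongs to all members of $S_n(x)$, that is, iff $\psi\in c_n(u)$ for all $u\in K(x)$. Every consistent set extends to a member of $X$ and is therefore satisfiable.
\end{proof}

\section{Agent-Specific Names}\label{sec:specific}

The reference of a name such as ``my referee'' depends on who uses it. Following~\cite[Section~7]{no}, we model this with extension functions $e^a_w$. In Definition~\ref{def:sat}, the terms $e_w(n)$ and $e_u(n)$ become $e^a_w(n)$ and $e^a_u(n)$. In this section, equivalence and definability refer to this larger class of models.

A {\em loose structure} is a set $X$ with a valuation $V$, functions $f_n:X\to X$, and sets $S_n(x),T_n(x)\subseteq X$ that both contain $f_n(x)$. Modalities $@_n$, $\R_n$, and $\D_n$ at $x$ quantify over $\{f_n(x)\}$, $S_n(x)$, and $T_n(x)$, respectively.

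\begin{lemma}\label{lem:loose}
A formula is satisfiable in a model with agent-specific names iff it is satisfiable in a loose structure.
\end{lemma}
\begin{proof}
The pairs $(w,a)$ of a model form a loose structure because each $\sim_a$ is reflexive. Conversely, given a point $x_0$, start with one pair $(w_0,a_0)$ labelled $x_0$. Process each labelled pair $(w,a)$ once, as follows. Let $x$ be its label. Form a $\sim_a$-class $C$ from $w$ and $|X|$ new worlds. Create a new agent $e^a_u(n)$ for each $u\in C$ and $n\in N$. Label $(w,e^a_w(n))$ with $f_n(x)$. As $u$ ranges over $C\setminus\{w\}$, let the labels of $(u,e^a_w(n))$ range over exactly $S_n(x)$, and those of $(u,e^a_u(n))$ over exactly $T_n(x)$.

Each agent receives all her labels when she is created, before any of her classes is formed. Hence, her classes are disjoint. After countably many stages, complete each $\sim_a$ with singletons, let all undefined extensions be $a_0$, and read $\pi$ off the labels. By induction on formulae, each labelled pair satisfies the same formulae as its label.
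\end{proof}

\begin{theorem}[disjointness]
With agent-specific names,
\begin{enumerate}
\item every formula that is both $\R@$-definable and $\D@$-definable is $@$-definable,
\item every formula $\phi$ that is both $\R$-definable and $\D@$-definable is equivalent to $\phi^\circ$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:loose}, we may use loose structures. Let $\phi\in\Phi_{\R@}$ be equivalent to $\psi\in\Phi_{\D@}$. Shrinking every $S_n(x)$ to $\{f_n(x)\}$ does not affect $\psi$, and hence does not affect $\phi$. It also does not affect $\Phi_@$, and it makes $\R_n$ act as $@_n$. Thus, $\phi$ is equivalent to the result of replacing each $\R_n$ in it with $@_n$. This proves item~1.

In item~2, formula $\phi$ is $@$-definable by item~1. Let $x$ and $x'$ have the same valuation. As before, assume that they belong to one loose structure. Add points $y$ and $y'$ with this valuation. Put $f_n(y)=f_n(x)$ and $f_n(y')=f_n(x')$, and let all their sets $S_n$ and $T_n$ equal $X$. Then $x$ and $y$ are $@$-equivalent, $y$ and $y'$ are $\R$-equivalent, and $y'$ and $x'$ are $@$-equivalent. So $x$ and $x'$ agree on $\phi$, and the argument of Lemma~\ref{lem:boolean} applies.
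\end{proof}

Since $\D_np$ is not $@$-definable, item~1 includes Theorem~4 of~\cite{no}.

\section{Conclusion}

The de re language $\Phi_\R$ and the de dicto language $\Phi_{\D@}$ share only Boolean properties, whether or not names are agent-specific. For names that depend only on the world, definability in either language is decidable and has the same complexity as validity, and the valid formulae are axiomatised by the schemata above. We have not determined whether the length bound in Theorem~\ref{th:re} is optimal, nor whether definability through $\R$ and $\D$ together is decidable. Our constructions also introduce new agents freely, so they leave open what the two languages have in common when the number of agents is bounded.

\end{document}
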